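# THE COST OF PIECEWISE CONSTANT CONTROLS FOR PARTIALLY OBSERVED JUMP PROCESSES, UNIFORMLY IN THE SENSOR

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study the loss incurred when the control of a partially observed Markov jump process must be held constant on each of $m$ subintervals of $[0,1]$. The signal has a compact state space and jump rates at most $\lambda$. It is observed through an uncontrolled sensor in $\nu$-dimensional white noise, and the terminal cost lies in $[0,1]$. The greatest loss over all such problems is shown to have exact order $1/(\log m\,\log\log m)$, with constants depending only on $\lambda$ and $\nu$. Equal intervals achieve the upper bound. The lower bound holds even if the intervals are chosen from the observations. It is realized by finite-state problems, of size growing with $m$, in which the control enters linearly.

## 1. Introduction.

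Let $x_t$, $0\le t\le 1$, be a controlled jump process on a compact metric space $\Sigma$, with jump rates at most $\lambda$. The control $u_t\in U$ must be chosen from the past of

$$y_t=\int_0^t h(x_s)\,ds+w_t, \tag{1.1}$$

where $w$ is a $\nu$-dimensional Brownian motion. We call $h$ the sensor. The criterion is $E\Phi(x_1)$, with $0\le\Phi\le1$. Let $\alpha$ be its infimum. Let $\alpha^\Delta$ be its infimum over controls which are constant on the intervals of a partition $\Delta$.

Fleming [7, Theorem 2] showed that $\alpha^\Delta$ is given by a discrete-time dynamic programming recursion on the probability measures on $\Sigma$. For bounded generators which are affine in $u$, he proved that $\inf_\Delta\alpha^\Delta=\alpha=\alpha_s$, where $\alpha_s$ is the value of his separated problem [7, Theorem 3]. The estimates in that proof deteriorate as $h$ grows. This suggests a question. Can one say how often the control must be updated, knowing how often the signal jumps but nothing about the sensor except its dimension?

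One can, but the number is very large. Let $\Delta_m$ be the partition into $m$ equal intervals. Let $\alpha^{(m)}$ be the infimum over controls with at most $m$ steps, whose switching times may depend on the observations. Put

$$\omega(m)=\frac1{\log m\,\log\log m},\qquad m\ge16 .$$

We prove that

$$c\,\omega(m)\le\sup\,(\alpha^{(m)}-\alpha)\le\sup\,(\alpha^{\Delta_m}-\alpha)\le C\,\omega(m). \tag{1.2}$$

The suprema are over all the problems of §2 with given $\lambda$ and $\nu$, and the positive constants $c,C$ depend only on these two numbers. The upper bound is Theorem 1 (§6). The lower bound is Theorem 2 (§8). Its examples satisfy the hypotheses of [7, Theorem 3], so $\omega(m)$ is also the exact worst-case order, in the affine case, with which Fleming's recursion approaches $\alpha_s$. In §9 we show that the order cannot be improved for an individual problem, with scalar but non-affine control, when only the noise level varies (Theorem 3).

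The reason for the logarithms is as follows. The state after a jump depends on the control in force at the jump, so the controller wants to know when the jump occurred. If $h(x_t)$ changes by $v$, the jump can be dated to within about $|v|^{-2}$. Holding the control for a time $H$ does little harm unless $H$ is comparable with $|v|^{-2}$. About $\log m$ dyadic values of $H$ are available, and a problem may spread its jumps over all of them. The factor $\log\log m$ comes from optimality: a nearly optimal control cannot, on average, be sensitive to dating errors smaller than a constant times $|v|^{-2}\log\log m$ (Lemma 5).

For completely observed jump processes the error of time discretization is of first order. See van Dijk and Hordijk [5], and Zhong and Ouyang [13], who find the leading coefficient of the holding loss when $\Sigma$ is finite. For completely observed diffusions, power rates were given by Krylov [10] and by Jakobsen, Picarelli and Reisinger [9]. For partially observed diffusions with a fixed sensor, time discretization was treated by Bensoussan and Runggaldier [1], Li, Tan and Tang [11], and Pradhan and Yüksel [12]. Demirci, Pradhan and Yüksel [4] bound the additional Euler error by the square root of the step, with a constant depending on the sensor. We know of no earlier estimate under (1.1) which is uniform in $h$.

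Several of our tools are classical: the Poisson clock, averaging over dyadic scales, the likelihood estimate of a change point [8], and the simulation of one observation scheme from another, as in Blackwell [2]. Our results do not cover unbounded generators. We also leave open whether $C$ can be taken independent of $\nu$, and what the rate is for affine problems when the dimension of $U$ is fixed.

## 2. The Control Problem; Policies.

Throughout, $\Sigma$ is a compact metric space and $U$ is a compact convex subset of a euclidean space. We are given $h\in C(\Sigma;\mathbb R^\nu)$, $\Phi\in C(\Sigma;[0,1])$, and the distribution $\pi_0$ of $x_0$. The generators are

$$\mathcal L^ug(x)=\lambda\int_\Sigma[g(x')-g(x)]\,Q^u(x,dx'), \tag{2.1}$$

where $\lambda>0$ and the probability measure $Q^u(x,\cdot)$ is weakly continuous in $(x,u)$. We do not assume that $Q^u$ is affine in $u$. A horizon $T$ reduces to $1$ by scaling, which replaces $\lambda$ by $\lambda T$.

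The letters $C,c$ denote positive constants depending only on $\lambda,\nu$. "Large" means larger than such a constant.

**Definition** [7, §2]. Let $x$ be an adapted process with right continuous paths having left limits, and let $w$ be a Brownian motion for the same filtration $\{\mathcal F_t\}$. The system $(x,u,w)$ is *admissible* if $x_0$ has law $\pi_0$ and:

(i) $u$ is progressively measurable for the filtration of $y$;

(ii) for $g\in C(\Sigma)$, the process $m^g_t=g(x_t)-g(x_0)-\int_0^t\mathcal L^{u_s}g(x_s)\,ds$ is a martingale orthogonal to $w$.

A *policy* is a Borel function $\gamma(t,y)\in U$ which depends on the path $y$ only through its restriction to $[0,t]$. A policy defines an admissible system as follows. Take $x_0$, $w$, and a Poisson clock of rate $\lambda$, all independent. When the clock rings at time $t$, draw $x_t$ from $Q^{\gamma(t,y)}(x_{t-},\cdot)$. Between rings $x$ is constant. Let $J(\gamma)=E\Phi(x_1)$.

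**Lemma 1.** *For each admissible system there is a policy $\gamma$ such that $u_t=\gamma(t,y)$ almost everywhere and $E\Phi(x_1)=J(\gamma)$. The law of $y$ is equivalent to Wiener measure.*

**Proof.** The process $u$ agrees $dt\times dP$-almost everywhere with a predictable functional $\gamma$ of $y$. Define $P^0$ by

$$dP^0=\exp\Big(-\int_0^1h(x_s)\cdot dw_s-\tfrac12\int_0^1|h(x_s)|^2ds\Big)dP .$$

Under $P^0$, $y$ is an $\{\mathcal F_t\}$-Brownian motion, and each $m^g$ is a martingale orthogonal to $y$. Let $s<t$, let $F$ be bounded and $\mathcal F_s$-measurable, and let $G$ be a bounded function of the increments of $y$ after $s$. Since $G-E^0G$ is a stochastic integral over $[s,1]$, we have $E^0[FG(m^g_t-m^g_s)]=0$.

Thus, conditionally on the whole path $y$, the process $x$ solves the martingale problem for $\mathcal L^{\gamma(t,y)}$ with initial law $\pi_0$. For time-dependent jump generators with bounded rates this problem has a unique solution [6, §4.7]. Hence $\gamma$ determines the law of $(x,y)$ under $P^0$, and therefore under $P$. This proves Lemma 1.

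Thus $\alpha=\inf J(\gamma)$. We call $\gamma$ an *$m$-step policy* if, for Wiener-almost every $y$, the function $\gamma(\cdot,y)$ agrees almost everywhere with a step function having at most $m$ steps. The infimum of $J$ over these policies is $\alpha^{(m)}$. Clearly $\alpha\le\alpha^{(m)}\le\alpha^{\Delta_m}$.

We shall also use policies which depend on an independent random element. The cost of such a policy is an average of costs of ordinary policies, so randomization lowers neither $\alpha$ nor $\alpha^\Delta$.

## 3. Distorted Observations.

Let $\mathbb W_a$ be the law of the path $as+w_s$, $s\ge0$. For probability measures put $d(\mu,\mu')=\sup_A|\mu(A)-\mu'(A)|$. For laws of paths, let $d_\ell$ be the same distance between the restrictions to $[0,\ell]$.

We use two standard estimates. If $\mu,\mu'$ are the laws of Brownian motions with nonrandom drifts $\varphi,\varphi'$, then Pinsker's inequality gives

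$$d(\mu,\mu')\le\tfrac12\|\varphi-\varphi'\|_{L^2}. \tag{3.1}$$

For a real Brownian motion $b$ and $a>0$, the exponential martingale gives

$$P(b_s\ge as\ \text{ for some } s\ge r)\le e^{-a^2r/2}. \tag{3.2}$$

**Definition.** A *distortion of length $\ell$* is a Borel family $N(t,a,a')$, with $t\in[0,1]$ and $a,a'\in\mathbb R^\nu$, of laws of continuous paths starting at $0$. Under $N(t,a,a')$ the increments after time $\ell$ must have law $\mathbb W_{a'}$ and be independent of the earlier path. The distortion is *$\ell$-regular* if in addition $N(t,a,a)=\mathbb W_a$ and

$$d_\ell\big(N(t,a,a'),N(t,b,b')\big)\le\sqrt\ell\,(|a-b|+|a'-b'|). \tag{3.3}$$

Taking $b=b'=a'$, we see that an $\ell$-regular distortion satisfies

$$d\big(N(t,a,a'),\mathbb W_{a'}\big)\le\sqrt\ell\,|a'-a|. \tag{3.4}$$

Given $\gamma$ and $N$, modify the construction of §2 as follows. After a ring at time $t$, draw a path $\eta$ from $N(t,h(x_{t-}),h(x_t))$, and put $y_{t+s}=y_t+\eta_s$ until the next ring. Let $J(\gamma,N)$ be the resulting expected cost.

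The trivial distortion $\mathbb W(t,a,a')=\mathbb W_{a'}$ is $\ell$-regular for every $\ell$, and $J(\gamma,\mathbb W)=J(\gamma)$. Coupling the draws at successive rings gives

$$|J(\gamma,N)-J(\gamma,N')|\le\lambda\sup_{t,a,a'}d\big(N(t,a,a'),N'(t,a,a')\big). \tag{3.5}$$

## 4. The Replay Policy.

In §§4–6, $n$ is a large integer, and

$$D=2^{-n},\qquad K=\tfrac1{50}\log n .$$

In particular $K\ge1$ and $(K+4)D^4\le D^2$. Let $H$ be uniformly distributed on the $n$ numbers $2^{-l}$, $4n<l\le5n$, so that $D^5\le H<D^4$. We write $E_H$ for the average over $H$. Summing geometric series, we get for every $v\in\mathbb R^\nu$

$$E_H\Big[\frac1{|v|^2H};\ |v|^2H\ge K\Big]\le\frac2{Kn},\qquad E_H\big[\,|v|\sqrt H;\ |v|^2H\le4K\big]\le\frac{7\sqrt K}n . \tag{4.1}$$

Let

$$\chi_H(v)=\min\big\{1,\ (|v|\sqrt{H/K}-1)^+\big\}.$$

This function vanishes for $|v|^2H\le K$ and equals $1$ for $|v|^2H\ge4K$. It has Lipschitz constant at most $\sqrt H$, and $\chi_H(v)\le|v|^2H$.

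Call the intervals $I_k=[kH,(k+1)H)$ *blocks*. For $t\in I_k$, define a law $B_H(t,a,a')$ as follows. Choose $\tau$ uniformly in $I_{k+2}$. Then run a Brownian motion with drift $a$ on $[0,\tau-t]$ and drift $a'$ afterwards. Since $\tau-t<3H$, (3.1) gives

$$d\big(B_H(t,a,a'),\mathbb W_{a'}\big)\le|v|\sqrt H,\qquad v=a'-a. \tag{4.2}$$

Now fix a policy $\gamma$ and a $D^5$-regular distortion $N$. Define a distortion of length $3D^4$ by

$$N^*(t,a,a')=E_H\big[\chi_H(v)N(t,a,a')+(1-\chi_H(v))B_H(t,a,a')\big]. \tag{4.3}$$

We construct a randomized, piecewise constant policy $\hat\gamma$ for the *undistorted* problem, whose cost will be close to $J(\gamma,N^*)$.

Divide $[0,1]$ into *epochs* of length $D$. The controller keeps a *record* $z$, which is an edited copy of the observations over the completed epochs. Consider the epoch beginning at $t_0$. We measure time from $t_0$ and put $Y_s=y_{t_0+s}-y_{t_0}$, $0\le s\le D$. All random choices are made afresh in each epoch.

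*Control.* Draw $H$, and then $\vartheta$ uniformly in $[0,H)$. Put $s_k=(k-2)H+\vartheta$. On $I_k$, $k\ge2$, apply the constant control $\gamma(t_0+s_k,z*Y)$, where $z*Y$ is the record continued by the increments $Y$. On $I_0$ and $I_1$ apply a fixed point of $U$.

*Editing.* At the end of the epoch compute

$$\hat a=D^{-2}Y_{D^2},\qquad\hat a'=D^{-2}(Y_D-Y_{D-D^2}),\qquad\hat v=\hat a'-\hat a .$$

With probability $1-\chi_H(\hat v)$, append $Y$ to the record. Otherwise compute the index $\hat k$ described below, and draw $\eta$ from $N(t_0+s_{\hat k},\hat a,\hat a')$. Replace the increments of $Y$ on $[s_{\hat k},s_{\hat k}+3H]$ by those of $\eta$ on $[0,3H]$, and append the result.

*Dating the jump.* Put $\hat e=\hat v/|\hat v|$ and

$$X_s=\hat e\cdot\big[Y_s-\tfrac s2(\hat a+\hat a')\big].$$

Let $\tilde\tau$ be the first minimum point of $X$ on $[D^2,D-D^2]$. Let $I_j$ be the last block with $jH\le\tilde\tau+KH$ over which $X$ has a negative increment. Let $I_{\hat k}$ be the block containing the first minimum point of $X$ on $[jH,(j+2)H]$. If these rules do not give an index with $2\le\hat k\le D/H-2$, put $\hat k=2$.

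The control produced by $\hat\gamma$ is constant between consecutive multiples of $D^5$.

## 5. The Cost of Replay.

Fix the record $z$ and the state $x$ at the start of an epoch. Suppose that the epoch contains exactly one ring, at time $\tau\in I_k$. Let $x'$ be the new state and $W$ the observation noise in the epoch. Put

$$a=h(x),\quad a'=h(x'),\quad v=a'-a,\quad\sigma=s_k\ (\mathrm{mod}\ D),\quad\xi=\tau/H-k .$$

Given $H$, the variables $\sigma$ and $\xi$ are independent and uniform on $[0,D)$ and $[0,1)$. Hence $\sigma,\xi,H,W$ are independent. We condition further on the event

$$D^2\le\sigma\le D-2D^2, \tag{5.1}$$

which has probability $1-3D$. Then $k\ge2$ and $\sigma=s_k$. The control in force at $\tau$ is a function of $\sigma$ and of the path $as+W_s$, $s\le\sigma$. We therefore have:

**(5.2)** $H$, $\xi$, and the triple $(\sigma,W,x')$ are independent. The increments of $W$ after $\sigma$ are Brownian, conditionally on $H,\xi,\sigma,x'$ and $W|_{[0,\sigma]}$.

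Since $D^2\le\tau\le D-D^2$, the estimation error $\rho=|\hat a-a|+|\hat a'-a'|$ satisfies

$$\rho=D^{-2}\big(|W_{D^2}|+|W_D-W_{D-D^2}|\big),\qquad E\rho\le 2\sqrt\nu/D. \tag{5.3}$$

Note that $v$ may depend on the noise before $\sigma$. This is why a whole block is left between $\sigma$ and $\tau$, and why the dating rule has several stages.

**Lemma 2.** *Conditionally on one ring and on (5.1),*

$$E[\chi_H(v);\ \hat k\ne k]\le C/(Kn).$$

**Proof.** Put $\Lambda=|v|^2H$. We need only consider $\Lambda>K$, and then $|v|>D^{-2}$. By (5.3), outside an event of probability $CD$ we have $\rho\le D^{-2}/10\le|v|/10$. In that case $X$ has drift at most $-|v|/4$ before $\tau$ and at least $|v|/4$ after $\tau$. Thus

$$X_s-X_\tau\ge\tfrac14|v|\,|s-\tau|+\hat e\cdot(W_s-W_\tau). \tag{5.4}$$

Consider three events:

(a) $|W_\tau-W_s|<\frac14\sqrt{K/H}\,(\tau-s)$ for $0\le s\le\tau-KH$;

(b) $X_s>X_\tau$ for all $s\in[\sigma,D-D^2]\setminus I_k$;

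(c) $X$ has a negative increment over $I_{k-1}$, and a positive increment over each $I_i$ with $k<i\le k+K+1$.

All the blocks in (c) lie in $[\sigma,D-D^2]$.

Suppose that the three events occur. By (a) and (5.4), $\tilde\tau>\tau-KH$. By (b), $\tilde\tau<(k+1)H$. Then (c) forces $j\in\{k-1,k\}$. So $[jH,(j+2)H]$ contains $I_k$ and lies in $[\sigma,D-D^2]$, and (b) gives $\hat k=k$.

The noise $W$ is independent of $(H,\tau)$. Apply (3.2) backwards from $\tau$, to each coordinate with each sign. It shows that (a) fails with probability at most $2\nu e^{-K^2/(32\nu)}$.

For (b) and (c), condition on $H,\xi,\sigma,x'$, $W|_{[0,\sigma]}$ and $W_D-W_{D-D^2}$. These determine $v,\rho,\tau$ and $\hat e$. By (5.2), $\hat e\cdot(W_s-W_\sigma)$ is then a Brownian motion on $[\sigma,D-D^2]$. When $\Lambda>K$ and $\rho\le|v|/10$, (3.2) bounds the conditional probability that (b) or (c) fails by

$$e^{-\Lambda\xi/32}+e^{-\Lambda(1-\xi)/32}+(K+2)e^{-\Lambda/32}.$$

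For $\Lambda>K$ the average of this over $\xi$ is at most $C/\Lambda$. Since $H$ is independent of $v$, (4.1) now gives

$$E[\chi_H(v);\ \hat k\ne k]\le CD+2\nu e^{-K^2/(32\nu)}+C/(Kn).$$

The first two terms are smaller than $n^{-2}$ for large $n$. This proves Lemma 2.

**Lemma 3.** *For every policy $\gamma$ and every $D^5$-regular distortion $N$,*

$$|J(\hat\gamma)-J(\gamma,N^*)|\le C/(Kn).$$

**Proof.** Under $\hat\gamma$, the pair (record, state) at the ends of the epochs is a Markov chain. We compare it with the pair (observation path, state) in the system distorted by $N^*$.

In the latter system, restart the observation increments with law $\mathbb W_{h(x)}$ at the beginning of each epoch, $x$ being the current state. Given the ring times, this has no effect on the law unless some ring falls in the last $3D^4$ of an epoch. It therefore changes the cost by at most $3\lambda D^3$. We now have a second Markov chain, which we call the reference chain.

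There are $1/D$ epochs. So it suffices to show that the two transition laws from any $(z,x)$ are at distance at most $CD/(Kn)$. The number of rings in the epoch has the same law in both chains. Two or more rings occur with probability at most $CD^2$.

If there is no ring, the transitions agree unless an edit is made. The probability of an edit is

$$E\chi_H(\hat v)\le D^4E|\hat v|^2=2\nu D^2 .$$

One ring occurs with probability at most $\lambda D$. At the price of a conditional error $3D$, we may suppose that (5.1) holds, and that the ring of the reference chain falls in the interval in (5.1). The reference transition can then be generated from the variables in (5.2), as follows. Take $\sigma$ as the ring time and $x'$ as the new state. With probability $1-\chi_H(v)$, append $Y$. Otherwise, first replace the increments of $Y$ on $[\sigma,\sigma+3H]$ by a draw from $N(t_0+\sigma,a,a')$.

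To check this, condition on $\sigma,x',H$ and $Y|_{[0,\sigma]}$. The appended increments after $\sigma$ have law $B_H(t_0+\sigma,a,a')$ in the first case and $N(t_0+\sigma,a,a')$ in the second. By (5.2), averaging over $H$ gives (4.3).

This recipe differs from that of $\hat\gamma$ in three ways.

(i) The probabilities of editing differ by at most $\sqrt H\,|\hat v-v|\le D^2\rho$.

(ii) The edits are made at different places if $\hat k\ne k$.

(iii) If $\hat k=k$, the laws of the inserted paths on $[0,3H]$ are at distance at most $(D^{5/2}+\frac12\sqrt{3H})\rho\le2D^2\rho$, by (3.3) and (3.1).

The two conditional transition laws are therefore at distance at most

$$3D^2E\rho+E[\chi_H(v);\ \hat k\ne k]\le CD+E[\chi_H(v);\ \hat k\ne k]. \tag{5.5}$$

By Lemma 2, the total error in one epoch is at most $CD^2+CD/(Kn)$. This proves Lemma 3.

## 6. An Upper Bound for $\alpha^\Delta-\alpha$.

We use Lemma 3 twice. The first use shows that no policy can profit much from a regular distortion.

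**Lemma 4.** *For every policy $\gamma$ and every $2^{-5n}$-regular distortion $N$,*

$$J(\gamma,N)\ge\alpha-C\sqrt{\log n}\,/n .$$

**Proof.** By (3.4), (4.2) and (4.1),

$$d(N^*,N)\le E_H\big[(1-\chi_H(v))\,2|v|\sqrt H\big]\le C\sqrt K/n .$$

Since $\alpha\le J(\hat\gamma)$, Lemma 3 and (3.5) give the result.

Let $M$ be the distortion $N^*$ obtained from $N=\mathbb W$. The estimate just made gives only $|J(\gamma,M)-J(\gamma)|\le C\sqrt K/n$, which is too weak for (1.2). For a nearly optimal $\gamma$ more is true. If $M$ raised its cost appreciably, then a magnified distortion in the opposite direction would lower its cost by more than Lemma 4 allows.

**Lemma 5.** *If $J(\gamma)\le\alpha+n^{-2}$, then $J(\gamma,M)\le\alpha+Cn^{-5/4}$.*

**Proof.** Fix $(t,a,a')$. Integrals and norms below refer to $\mathbb W_{a'}$. The density $\psi_H$ of $B_H$ is an average of Cameron–Martin densities for a drift $-v$ lasting at most $3H$. Hence

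$$\|\psi_H-1\|_2^2\le e^{3|v|^2H}-1\le3|v|^2H\,e^{3|v|^2H}.$$

We have $M=(1+f)\mathbb W_{a'}$, where $f=E_H[(1-\chi_H(v))(\psi_H-1)]$. Only terms with $|v|^2H\le4K$ contribute. By (4.1) and (4.2),

$$\|f\|_1\le C\sqrt K/n,\qquad\|f\|_2\le Ce^{6K}\sqrt K/n .$$

Put $\beta=n^{-1/2}$ and $\kappa=\int(f-\beta)^+$. Since $e^{12K}=n^{0.24}$,

$$\kappa\le\|f\|_2^2/\beta\le Cn^{-5/4}. \tag{6.1}$$

Let $g=\min(f,\beta)+\kappa$. Then $\int g=0$, $-1\le g\le2\beta$, and $\|g\|_1\le2\|f\|_1\le q$, where $q=C\sqrt K/n$. Therefore

$$N_\theta=(1+\theta g)\,\mathbb W_{a'},\qquad-\tfrac12\sqrt n\le\theta\le1,$$

is a distortion of length $3D^4$. Moreover $d(M,N_1)\le\kappa$.

We check that $N_\theta$ is regular. On $[0,3D^4]$, both $\mathbb W_{a'}$ and $M$ are Lipschitz in $(a,a')$ for the variation norm, with constant $CD^2$. This follows from (3.1) and the Lipschitz bound for $\chi_H$. The same is then true of the measure $\mu=\min\{M,(1+\beta)\mathbb W_{a'}\}$, and of

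$$g\,\mathbb W_{a'}=\mu-\mu(1)\mathbb W_{a'},$$

where $\mu(1)$ is the total mass. Thus $N_\theta$ has Lipschitz constant $C\sqrt n\,D^2$ on $[0,3D^4]$.

Let $n'=\lfloor n/2\rfloor$ and $\ell=2^{-5n'}\ge D^{5/2}$. By (3.1), the Lipschitz constant on $[0,\ell]$ is at most $C\sqrt n\,D^2+\frac12\sqrt\ell\le\sqrt\ell$. Also $g=0$ when $a=a'$. Hence $N_\theta$ is $\ell$-regular. Lemma 4, with $n'$ in place of $n$, gives

$$J(\gamma,N_\theta)\ge\alpha-C\sqrt K/n. \tag{6.2}$$

Next we expand in $\theta$. Generate the undistorted system as in §3, drawing a path $\eta^i$ at the $i$-th ring, $i=1,\dots,R$. Let $g_i$ be the value at $\eta^i$ of the function $g$ belonging to that ring. Then

$$J(\gamma,N_\theta)=E\Big[\Phi(x_1)\prod_{i=1}^R(1+\theta g_i)\Big].$$

Given the ring times and everything drawn before $\eta^i$, the mean of $|g_i|$ is at most $q$. So, given the ring times, a product of $p$ distinct factors $|g_i|$ has mean at most $q^p$. Put $J'=E[\Phi(x_1)\sum_i g_i]$. Since $R$ is Poisson and $|\theta|q\le1$,

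$$|J(\gamma,N_\theta)-J(\gamma)-\theta J'|\le e^{\lambda|\theta|q}-1-\lambda|\theta|q\le C\theta^2K/n^2. \tag{6.3}$$

Take $\theta=-\frac12\sqrt n$. From (6.2), (6.3) and the hypothesis we get $\frac12\sqrt n\,J'\le CK/n$. Now take $\theta=1$ in (6.3):

$$J(\gamma,N_1)\le\alpha+CKn^{-3/2}.$$

Finally, $J(\gamma,M)\le J(\gamma,N_1)+Cn^{-5/4}$ by (3.5) and (6.1). This proves Lemma 5.

**Theorem 1.** *For every problem of §2 and every partition $\Delta$ with mesh $|\Delta|\le1/16$,*

$$\alpha^\Delta-\alpha\le C\,\omega(1/|\Delta|),$$

*where $C$ depends only on $\lambda$ and $\nu$.*

**Proof.** Define $n$ by $2^{-6(n+1)}<|\Delta|\le2^{-6n}$. Since $\alpha^\Delta-\alpha\le1$, we may suppose that $n$ is large. Choose $\gamma$ with $J(\gamma)\le\alpha+n^{-2}$, and construct $\hat\gamma$ with $N=\mathbb W$. By Lemmas 3 and 5,

$$J(\hat\gamma)\le\alpha+C/(n\log n).$$

On each interval $[t_i,t_{i+1})$ of $\Delta$ put $\gamma^\Delta(t,y)=\hat\gamma(t_i,y)$. The two policies agree except on those intervals of $\Delta$ which have a multiple of $D^5$ in their interior. These intervals have total length at most $|\Delta|D^{-5}\le D$. Unless the clock rings in one of them, the two systems have the same state path. Hence $\alpha^\Delta\le J(\hat\gamma)+\lambda D$. This proves Theorem 1.

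**Remark.** Large spaces $\Sigma$ and $U$ do not by themselves cause the slow rate. If $\sup|h|\le|\Delta|^{-1/6}$, then $|v|\sqrt H\le4D$ at every jump. In that case $\chi_H(v)=0$ in (5.5), and $d(M,\mathbb W_{a'})\le4D$ at every jump. The proof then gives $\alpha^\Delta-\alpha\le C|\Delta|^{1/6}$, without Lemma 5.

## 7. A Problem with Finitely Many States.

In the following problem the first jump stores a number chosen by the controller. One branch of the chain forces this number to vary with time. The other branch asks the controller, at the second jump, which number was stored.

We take $\nu=1$. For $\nu>1$, let the other components of $h$ be zero; the proofs are unchanged. Given a large integer $m$, put

$$n=\lceil2\log_2m\rceil,\qquad L=2+16\lambda\log n,\qquad G=2^{-n}\mathbb Z\cap[0,1].$$

For $j=\pm1,\dots,\pm n$, put $\delta_j=2^{-|j|}$ and $h_j=\operatorname{sgn}(j)\,\delta_j^{-1/2}$.

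The states are an initial state $o$, the states $[a]$, $[a]'$ and $[a,j]$ for $a\in G$, and two states *right* and *wrong*. An *action* consists of a *mark* $a\in G$ and a *guess* $b_j\in G$ for each $j$. At a ring the transitions are as follows.

(i) From $o$, go to $[a]$ with probability $\frac12$, and to each $[a,j]$ with probability $\frac1{4n}$. Here $a$ is the current mark.

(ii) From $[a]$, go to $[a]'$.

(iii) From $[a,j]$, go to *wrong* if the current guess satisfies $|b_j-a|>L\delta_j$, and to *right* otherwise.

The remaining states are absorbing. Let $U$ be the simplex of probability vectors on the actions, and $Q^u$ the corresponding mixture. Then $\mathcal L^u$ is affine in $u$. Put

$$h([a,j])=h_j,\qquad\Phi([a])=a^2,\qquad\Phi([a]')=(1-a)^2,\qquad\Phi(\textit{wrong})=1,$$

and let $h$ and $\Phi$ vanish elsewhere.

We compute the cost of a policy $\gamma$. The probability of a ring after time $t$ is $p(t)=1-e^{-\lambda(1-t)}$. We have $\lambda e^{-\lambda}\le-p'\le\lambda$, and

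$$(1-p)a^2+p(1-a)^2=(a-p)^2+p(1-p).$$

Under a measure $P^0$, let $y$ be a Brownian motion, and let $\zeta,\zeta'$ be uniform on $(0,1)$, all independent. Let $A_t$ be the $\zeta$-quantile of the law of the mark under $\gamma(t,y)$. Let $\hat A^j_t$ be the $\zeta'$-quantile of the law of $b_j$ under $\gamma(t,y)$. Put

$$Z^j_{t,t'}=\exp\big[h_j(y_{t'}-y_t)-\tfrac12h_j^2(t'-t)\big],\qquad F_j(t,t')=E^0\big[Z^j_{t,t'};\ |\hat A^j_{t'}-A_t|>L\delta_j\big].$$

By the Cameron–Martin formula, $F_j(t,t')$ is the probability of *wrong*, given that the first two rings occur at $t<t'$ and that branch $j$ is taken. Hence

$$J(\gamma)=J_0+\frac12\int_0^1\lambda e^{-\lambda t}E^0(A_t-p(t))^2dt+\frac1{4n}\sum_j\iint_{0<t<t'<1}\lambda^2e^{-\lambda t'}F_j(t,t')\,dt\,dt', \tag{7.1}$$

where $J_0=\frac12\int_0^1\lambda e^{-\lambda t}p(1-p)\,dt$.

**Lemma 6.** $\alpha\le J_0+3n^{-2}$.

**Proof.** At time $t'$ use as the mark a point of $G$ nearest to $p(t')$. Use as $b_j$ a point of $G$ nearest to $p(\hat t_j)$, where $\hat t_j$ is the first maximum point of $s\mapsto Z^j_{s,t'}$ on $[0,t']$. The second term of (7.1) is then at most $4^{-n}\le n^{-2}$.

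Suppose that the first two rings occur at $t<t'$, and that branch $j$ is taken. These conditions are independent of $w$. For $0\le s\le t'$,

$$\log Z^j_{s,t'}-\log Z^j_{t,t'}=h_j(w_t-w_s)-\tfrac12h_j^2|t-s| .$$

By (3.2), $P(|\hat t_j-t|\ge r)\le2e^{-r/(8\delta_j)}$. A wrong guess requires $|\hat t_j-t|>(L-1)\delta_j/\lambda$. Its probability is therefore at most $2n^{-2}$. This proves Lemma 6.

## 8. A Lower Bound for $\alpha^{(m)}-\alpha$.

For a function $A:[0,1]\to[0,1]$ and $1\le j\le n$, let

$$S_j=\big\{t\in[0,\tfrac34-\delta_j]:\ |A_{t+\delta_j}-A_t|>2L\delta_j\big\}.$$

We write $|S_j|$ for its Lebesgue measure. A function with small Lipschitz constant can move while all these sets stay empty. The next lemma shows that a function with few steps cannot. The sum $\sum|S_j|$ is a dyadic relative of the level-set functionals in [3], and the proof is a stopping argument of Calderón–Zygmund type.

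**Lemma 7.** *If $A$ agrees almost everywhere with a step function having at most $m$ steps, then*

$$\int_0^{1/4}|A_{r+1/2}-A_r|\,dr\le L\sum_{j=1}^n|S_j|+Lm2^{-n}.$$

**Proof.** We may suppose that $A$ is a right continuous step function. Call an interval *steep* if the increment of $A$ over it exceeds, in absolute value, $2L$ times its length. The interval $[r,r+\frac12]$ is not steep. Bisect it repeatedly, stopping at any interval which has length $2^{-n}$ or has a steep half. The intervals at which we stop partition $[r,r+\frac12]$, and none of them is steep.

Among those of length $2^{-n}$, at most $m$ carry a nonzero increment. Together they contribute at most $2Lm2^{-n}$. Each of the others has a steep half, of some length $\delta_j$ with $2\le j\le n$, and contributes at most $4L\delta_j$. Thus

$$|A_{r+1/2}-A_r|\le4L\sum_{j=2}^n\delta_j\sum_{i\ge0}1_{S_j}(r+i\delta_j)+2Lm2^{-n}.$$

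Integrate over $0\le r\le\frac14$. Almost every point lies in at most $1/(4\delta_j)$ of the intervals $[i\delta_j,i\delta_j+\frac14]$, so the $j$-th term contributes at most $L|S_j|$. This proves Lemma 7.

**Theorem 2.** *Let $\lambda>0$, $\nu\ge1$ and $m\ge16$. There is a problem of §2, with $\Sigma$ finite, $U$ a simplex, and $\mathcal L^u$ affine in $u$, for which*

$$\alpha^{(m)}-\alpha\ge c\,\omega(m).$$

*Here $c>0$ depends only on $\lambda$.*

**Proof.** Since $\alpha^{(m)}$ is nonincreasing in $m$, it suffices to treat large $m$. Take the problem of §7 and any $m$-step policy $\gamma$. The same $\zeta$ is used for all $t$, so Lemma 7 applies to $P^0$-almost every path of $A$.

Let $1\le j\le n$ and $s=t+\delta_j\le\frac34\le t'$. If $t\in S_j$, no number is within $L\delta_j$ of both $A_t$ and $A_s$. Moreover $Z^{\pm j}_{t,t'}=Z^{\pm j}_{t,s}Z^{\pm j}_{s,t'}$, and the last factor has mean $1$ given $\zeta$ and $y|_{[0,s]}$. Therefore

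$$F_{\pm j}(t,t')+F_{\pm j}(s,t')\ge E^0\big[\min(1,Z^{\pm j}_{t,s});\ t\in S_j\big].$$

Whatever the value of $y_s-y_t$, one of the two signs gives $Z^{\pm j}_{t,s}\ge e^{-1/2}$. Add the two inequalities and integrate over $t$:

$$2\int_0^{3/4}\big[F_j(t,t')+F_{-j}(t,t')\big]dt\ge e^{-1/2}E^0|S_j| .$$

Put $\mathcal E=E^0\int_0^1|A_t-p(t)|\,dt$ and $\mathcal S=\sum_{j=1}^nE^0|S_j|$. Then (7.1) gives

$$J(\gamma)\ge J_0+c\,\mathcal E^2+c\,\mathcal S/n. \tag{8.1}$$

On the other hand, $\int_0^{1/4}|p(r+\frac12)-p(r)|\,dr\ge c_0$, where $c_0=\lambda e^{-\lambda}/8$. By Lemma 7,

$$c_0\le\mathcal E+L\mathcal S+Lm2^{-n}.$$

The last term is at most $L/m$, which is less than $c_0/3$ for large $m$. So either $\mathcal E\ge c_0/3$ or $\mathcal S\ge c_0/(3L)$. In both cases (8.1) gives $J(\gamma)\ge J_0+c/(nL)$. By Lemma 6,

$$\alpha^{(m)}-\alpha\ge\frac c{nL}-\frac3{n^2}.$$

Since $nL$ has order $\log m\log\log m$, this proves Theorem 2.

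Theorems 1 and 2 give (1.2). Equivalently, as $\varepsilon\to0$, the number of steps needed to guarantee a loss of at most $\varepsilon$ in every problem of §2 lies between

$$\exp\frac{c}{\varepsilon\log(1/\varepsilon)}\qquad\text{and}\qquad\exp\frac{C}{\varepsilon\log(1/\varepsilon)} .$$

## 9. A Fixed Problem with Small Noise.

The examples of §7 change with $m$. We now keep all the data fixed and vary only the noise level, replacing (1.1) by $dy_t=h(x_t)\,dt+\varepsilon\,dw_t$. This amounts to replacing $h$ by $h/\varepsilon$. Write $\alpha_\varepsilon$ and $\alpha_\varepsilon^{(m)}$ for the corresponding infima. By Theorem 1,

$$\sup_{\varepsilon>0}\,(\alpha^{(m)}_\varepsilon-\alpha_\varepsilon)\le C\omega(m).$$

No smaller order is valid for all problems, even if the constant may depend on the problem.

**Theorem 3.** *Let $\lambda>0$, and let $r_m>0$ tend to $0$. There is a problem of §2, with $\Sigma$ countable, $U=[0,1]$ and $\nu=1$, such that*

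$$\sup_{\varepsilon>0}\,(\alpha^{(m)}_\varepsilon-\alpha_\varepsilon)\ge r_m\,\omega(m)$$

*for infinitely many $m$. (The generator is continuous, but not affine, in $u$.)*

**Proof.** Put $\beta_k=2^{-k}/k$. With $c$ as in Theorem 2, choose $16\le m_1<m_2<\cdots$ such that $r_{m_k}\le c\beta_k$. Let $(\Sigma_k,U_k,Q_k,h^k,\Phi_k)$ be the problem of Theorem 2 for $m_k$. Put $\varepsilon_k=1/(k\sup|h^k|)$.

Let $\Sigma$ be the one-point compactification of the disjoint union of the $\Sigma_k$, the added point being absorbing. Give the initial state of $\Sigma_k$ probability $2^{-k}$. On $\Sigma_k$ put $h=\varepsilon_kh^k$ and $\Phi=\Phi_k/k$. Both functions extend continuously by $0$.

By the Hahn–Mazurkiewicz theorem there is a continuous map $\varphi=(\varphi_k)$ of $[0,1]$ onto $\prod_kU_k$. Put $Q^u=Q_k^{\varphi_k(u)}$ on $\Sigma_k$. Since each $\Sigma_k$ is invariant, $Q$ is weakly continuous at the added point too.

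At noise level $\varepsilon$,

$$J(\gamma)=\sum_k\beta_kJ_k(\varphi_k\circ\gamma),$$

where $J_k$ is the cost in the $k$-th problem with sensor $\varepsilon_kh^k/\varepsilon$. The map $\varphi$ has a Borel right inverse, given by the least preimage. Hence the policies $\varphi_k\circ\gamma$ can be prescribed separately, and $\alpha_\varepsilon=\sum_k\beta_k\inf J_k$.

If $\gamma$ is an $m_k$-step policy, so is $\varphi_k\circ\gamma$. Take $\varepsilon=\varepsilon_k$. The $k$-th term of $J(\gamma)-\alpha_\varepsilon$ is at least $\beta_kc\,\omega(m_k)\ge r_{m_k}\omega(m_k)$, and the other terms are nonnegative. This proves Theorem 3.
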